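# Negative Transfer of Variational Bayes under a Correctly Specified Conditional Spike-and-Slab Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional spike-and-slab prior lets a target regression borrow from each source one covariate at a time. In practice its posterior is replaced by a hierarchical mean-field approximation. We ask whether this approximation can make sources harmful even when they are generated by the prior itself, and we show that it can. For a sparse high-dimensional target and many small sources, we derive the limiting laws of the true and the variational posterior. Both depend on the sources through an explicit constant $v>1$. A source of size $n$ is worth $n/v$ target observations to the true posterior. Variational Bayes counts it as $n$ observations, but extracts only $n/v^2$ under the best reweighting. If a source has on average $t$ non-transferable covariates among $p$, negative transfer occurs for some slab variance exactly when $n$ is asymptotically below $c_*t\log p$, where $c_*\approx0.856$. Beyond a second sharp threshold, variational variable selection fails, although the target data alone select consistently. These effects occur even though the evidence lower bound of each source is exact to leading order.

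## 1 Introduction

Transfer learning improves a high-dimensional regression by drawing on related datasets (Li, Cai and Li, 2022; Tian and Feng, 2023). A source often agrees with the target on all but a few covariates, which vary between sources (Xu and Bastani, 2021; Huang et al., 2023). Zhang et al. (2024) model this structure with a conditional spike-and-slab prior. Their method, CONCERT, is fitted by variational Bayes (VB) over a hierarchical mean-field family. They prove selection consistency and nearly matching contraction rates for the true and VB posteriors.

These guarantees rest on a gap: each contrast between a source and the target is either large enough to be detected, or belongs to a remainder that is negligible after summing over all sources. Contrasts drawn from a Gaussian slab have no such gap. This suggests a basic question. *If the sources really come from the conditional spike-and-slab prior, can adding them make CONCERT worse than ignoring them?* For the true posterior, more data cannot increase the Bayes risk. No such argument applies to VB.

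Several lines of work are related.

- VB attains near-optimal rates in a single sparse regression (Ray and Szabó, 2022). Recent papers establish selection consistency for variational methods that use several populations or source summaries (Yang et al., 2026; Chen et al., 2026).
- In fixed dimension, VB can understate uncertainty (Wang and Titterington, 2005). Profiling out its local factors gives an M-estimator with a sandwich variance (Wang and Blei, 2019; Westling and McCormick, 2019). We use this profiling idea, but here each local factor solves a nonconvex high-dimensional problem, and the sandwich must be evaluated.
- The mean-field bound for regression is tight to leading order under some design conditions (Mukherjee and Sen, 2022). It is not tight for Gaussian designs with proportional dimensions (Qiu, 2023; Celentano et al., 2023). We work where it is tight, and show that tightness does not protect inference on a shared parameter.

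We make three contributions. First, we determine both posteriors in a regime that allows the target sample size $n_0$ to be far below $p$. Let $\kappa$ be the ratio of source to target observations. When VB selects the correct model, the variances for a nonzero coefficient, multiplied by $n_0$, have the following limits.

| Method | Sampling variance | Reported variance |
|---|---|---|
| Target only | $1$ | $1$ |
| True posterior | $(1+\kappa/v)^{-1}$ | $(1+\kappa/v)^{-1}$ |
| VB posterior | $(1+\kappa)(1+\kappa/v)^{-2}$ | $(1+\kappa)^{-1}$ |

Second, we obtain sharp thresholds for negative transfer and for the failure of variable selection. Third, we show that down-weighting the sources removes the harm but cannot restore the efficiency of the true posterior.

Sections 2 and 3 describe the model and its variational approximation. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Material.

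## 2 Methodology

We observe a target with $n_0$ rows and $K$ sources with $n$ rows each:
$$y^{(0)}=X^{(0)}\beta^*+\varepsilon^{(0)},\qquad y^{(k)}=X^{(k)}(\beta^*+\delta^{(k)})+\varepsilon^{(k)},\quad k=1,\dots,K.$$
The designs have $p$ columns. All design and noise entries are independent $N(0,1)$ variables. The noise variance is known, as in the theory of Zhang et al. (2024). Write $N=n_0+Kn$.

For variable selection, CONCERT gives the target coefficients $\beta^{(0)}_j$ independent priors $\pi_0$. For similarity selection, it gives the contrasts $\beta^{(k)}_j-\beta^{(0)}_j$ independent priors $\pi$. With $\delta_x$ the point mass at $x$, these are
$$\pi_0=(1-q_0)\delta_0+q_0N(0,\eta^2),\qquad \pi=(1-q)\delta_0+qN(0,\tau^2).$$
We assume that the true contrasts $\delta^{(k)}_j$ are independent draws from $\pi$, independent of the designs and noises. The vector $\beta^*$ is deterministic, with support $S$ of size $s^*$.

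## 3 Variational Bayes Formulation

The variational family of Zhang et al. (2024) has factors
$$\beta^{(0)}_j\sim\gamma^{(0)}_jN(\mu^{(0)}_j,(\sigma^{(0)}_j)^2)+(1-\gamma^{(0)}_j)\delta_0,$$
$$\beta^{(k)}_j\mid\beta^{(0)}_j\sim\gamma^{(k)}_jN(\mu^{(k)}_j,(\sigma^{(k)}_j)^2)+(1-\gamma^{(k)}_j)\delta_{\beta^{(0)}_j}.$$
Let $Q_0$ be the law of $\beta^{(0)}$, with mean $b$ and coordinate variances $V_j$. Let $Q_k$ be the product over $j$ of the laws $\gamma^{(k)}_jN(\mu^{(k)}_j-b_j,(\sigma^{(k)}_j)^2)+(1-\gamma^{(k)}_j)\delta_0$. Define
$$\mathcal E(Q;X,y)=-\tfrac12E_{d\sim Q}\|y-Xd\|^2-\mathrm{KL}(Q\,\|\,\pi^{\otimes p}),$$
and put $a^{(k)}_j=(1-\gamma^{(k)}_j)\|X^{(k)}_j\|^2+\gamma^{(k)}_j\tau^{-2}$.

The uncertainty in $\beta^{(0)}_j$ adds $(1-\gamma^{(k)}_j)V_j$ to the variance of $\beta^{(k)}_j$ and $\gamma^{(k)}_jV_j/(2\tau^2)$ to its divergence from the prior. Up to a constant, the evidence lower bound is therefore the case $w=1$ of
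$$\begin{aligned}\mathcal L={}&-\tfrac12\|y^{(0)}-X^{(0)}b\|^2-\tfrac12\sum_jV_j\|X^{(0)}_j\|^2-\mathrm{KL}(Q_0\,\|\,\pi_0^{\otimes p})\\&+w\sum_{k=1}^K\Big\{\mathcal E(Q_k;X^{(k)},y^{(k)}-X^{(k)}b)-\tfrac12\sum_jV_ja^{(k)}_j\Big\}.\end{aligned}\tag{1}$$
We allow any fixed weight $w\in[0,1]$. Thus $w=1$ is CONCERT and $w=0$ is target-only VB.

Zhang et al. (2024) cap the size of the target model in their theory. We likewise fix an integer $L>s^*$. For the true posterior, the target prior is conditioned on having at most $L$ nonzero coordinates. The VB posterior $Q^*$ is any global maximizer of (1) subject to $\sum_j\gamma^{(0)}_j\le L$.

## 4 Theoretical Results

All limits are taken as $p\to\infty$. Let $t=pq$ and $\xi\sim N(0,1)$.

**Assumption 1 (Sources).** We have $t\to\infty$, $t=o(\log p)$, $2t\log p/n\to\alpha$ and $t\tau^2\to\theta$, where $\alpha,\theta\in(0,\infty)$. The function
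$$F(u)=\log u+1/u+E\min(\theta\xi^2/u,\alpha),\qquad u>0,$$
has a unique minimizer $v$.

Thus $q$ is within a logarithmic factor of the choice $1/p$ in Zhang et al. (2024), and the contrasts have the detection scale $\sqrt{\log p/n}$. For each $\alpha$, uniqueness holds for all but countably many $\theta$ (Section F). The minimizer solves
$$v=1+\theta\,G(\alpha v/\theta),\qquad G(z)=E[\xi^2\mathbf 1\{\xi^2\le z\}].\tag{2}$$
So $v$ is the noise variance plus the energy of the contrasts smaller than $\sqrt{2v\log p/n}$.

**Assumption 2 (Sample sizes).** $(\log p)^{20}\le K\le p$ and $Kn/n_0\to\kappa\in(0,\infty)$.

**Assumption 3 (Target and prior).** The size $s^*\ge1$ and the nonzero values of $\beta^*$ are fixed. Also $q_0=1/p$ and $N\eta^2=p^{2r}$ for a fixed $r\ge1$.

Assumption 2 permits $n_0$ to be a power of $\log p$. Assumption 3 uses the scaling of the target prior in Zhang et al. (2024).

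### 4.1 A Single Source

Let $\ell(X,y)$ be the maximum of $\mathcal E$ over product laws. Its maximum over all laws is the log evidence
$$\bar\ell(X,y)=\log E_{d\sim\pi^{\otimes p}}e^{-\|y-Xd\|^2/2},$$
attained at the posterior of the contrast. Let $\hat\varepsilon$ and $\bar\varepsilon$ be the residuals $y-XE_Qd$ at the two maximizers.

**Theorem 1 (Single source).** *Under Assumption 1, let $y=X\delta+\varepsilon$ with $\delta\sim\pi^{\otimes p}$. The following limits hold in $L^1$.*

1. *Both $\ell/n$ and $\bar\ell/n$ tend to $-F(v)/2$.*
2. *Both $\langle\varepsilon,\hat\varepsilon\rangle/n$ and $\langle\varepsilon,\bar\varepsilon\rangle/n$ tend to $1/v$.*
3. *$\|\hat\varepsilon\|^2/n\to1$, whereas $E\|\bar\varepsilon\|^2/n\to1/v$.*

Limits like that of $\bar\ell$ are known for discrete sparse priors (Reeves, Xu and Zadik, 2019; Luneau, Barbier and Macris, 2020). The new content concerns the mean-field optimum. Its residual has the norm and overlap of *one posterior draw* of the noise, rather than those of the posterior mean. The resulting variance inflation resembles that of simulated EM with a single imputation (Nielsen, 2000).

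### 4.2 True Posterior

**Theorem 2 (Selection and estimation).** *Let $\bar B=n_0+Kn/v$. Under Assumptions 1–3, the true posterior of $\beta^{(0)}$ is within $o_P(1)$ in total variation of the law that vanishes off $S$ and equals $N(\tilde\beta_S,\bar B^{-1}I)$ on $S$. Its center satisfies $\bar B^{1/2}(\tilde\beta_S-\beta^*_S)\Rightarrow N(0,I)$.*

The true posterior thus selects consistently, is calibrated, and benefits from the sources.

### 4.3 VB Posterior

Define
$$A=n_0+wKn,\quad B=n_0+\frac{wKn}v,\quad W=n_0+w^2Kn,\quad\Omega=\lim\frac WB=\frac{1+w^2\kappa}{1+w\kappa/v}.$$

**Theorem 3 (Selection and estimation under VB).** *Under Assumptions 1–3, $Q^*$ behaves as follows.*

1. *If $\Omega<1+r$, then $Q^*(\operatorname{supp}\beta^{(0)}=S)\to1$, $N\|b_{S^c}\|^2\to0$ and $AV_j\to1$ for $j\in S$, in probability. Moreover,*
$$BW^{-1/2}(b_S-\beta^*_S)\Rightarrow N(0,I).$$
2. *If $\Omega>1+r$, then $\sum_{j\notin S}\gamma^{(0)}_j\to L-s^*$ in probability. For some $c>0$, we have $\|b-\beta^*\|^2\ge c\log p/n_0$ with probability tending to one.*

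For $w=1$, the true posterior variance is the geometric mean of the variance VB reports and the variance it incurs. In the second case, VB fills every remaining place in the model with false positives. Its squared error then exceeds that of target-only VB by a factor of order at least $\log p$. Since $v\to1+\theta$ as $\alpha\to\infty$, no fixed $r$ excludes this case for all $(\alpha,\theta,\kappa)$. These findings do not contradict Zhang et al. (2024), who assume a gap and a diffuse source slab.

**Corollary 1 (Negative transfer).** *Let $w=1$ and $c_*=4\sup_{z>0}G(z)/z\approx0.856$.*

1. *When $\Omega<1+r$, VB has larger asymptotic variance than target-only VB if and only if $\kappa<v(v-2)$. At $\kappa=v-2>0$, the ratio is $v^2/\{4(v-1)\}$.*
2. *If $\lim n/(t\log p)\ge c_*$, then VB selects consistently and improves on target-only VB for every admissible $\theta$ and $\kappa$.*
3. *If $\lim n/(t\log p)<c_*$, then VB is strictly worse than target-only VB for some admissible $\theta$ and $\kappa$.*

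For example, $\alpha=4$ and $\theta=15$ give $v\approx6.9$. With $\kappa=5$ and $r=3$, the true posterior multiplies the target-only variance by $0.58$, while VB multiplies it by $2.0$. The nominal 95% interval $b_j\pm1.96V_j^{1/2}$ has limiting coverage of about 43%.

**Corollary 2 (Reweighting).** *The variance $W/B^2$ is minimized at $w=1/v$. At this weight, selection is consistent and the variance is $(n_0+Kn/v^2)^{-1}$.*

## 5 Conclusion

A correctly specified conditional spike-and-slab prior prevents negative transfer in this model, but its hierarchical mean-field approximation does not. After optimal reweighting, the efficiency of a source observation under VB is the square of its efficiency under the true posterior.

Our results are asymptotic and concern global maximizers, independent Gaussian covariates and known noise variance. We do not treat local maxima of coordinate ascent or the boundary $\Omega=1+r$. The implementation of CONCERT also estimates a noise variance for each source. Whether this supplies part of the required down-weighting remains open.

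## Supplementary Material

### A. Preliminaries

Constants $c,C$ depend only on the fixed quantities in the assumptions. We use
$$\log p\ll n\ll(\log p)^2,\qquad n/t\to\infty,\qquad \tau^{-2}\asymp t,\qquad K\gg n^{10}.$$
Binary entropy is denoted by $\mathrm{ent}$, and we often suppress $X$.

A product maximizer $Q$ of $\mathcal E$, with mean $m$, is optimal in each coordinate. Hence $Q_j$ has density with respect to $\pi$ proportional to
$$\exp\{(X_j^\top\hat\varepsilon+\|X_j\|^2m_j)x-\|X_j\|^2x^2/2\}.$$
This is a spike-and-slab law. Write $\gamma_j$ for its slab weight. Its slab variance is at most $\|X_j\|^{-2}$. Substitution shows that every product law $Q'$ with mean $m'$ satisfies
$$\mathcal E(Q')-\mathcal E(Q)=-\mathrm{KL}(Q'\|Q)-\tfrac12\sum_{i\ne j}\langle X_i,X_j\rangle(m_i'-m_i)(m_j'-m_j).\tag{3}$$

Put $R=\|y\|^2+4t$. Comparison with the point mass at zero gives $-R/2\le\ell\le\bar\ell\le0$. Consequently,
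$$\|\hat\varepsilon\|^2+\sum_j\|X_j\|^2\operatorname{Var}_Q(d_j)\le R,\qquad\|\bar\varepsilon\|^2\le R,\qquad\sum_j\gamma_j\le\frac{R+n}{\log(n/t)}.\tag{4}$$
The last bound uses $\mathrm{KL}(Q_j\|\pi)\ge\lambda\gamma_j-qe^\lambda$ with $e^\lambda=n/t$.

The function $\ell(y)+\|y\|^2/2$ is a supremum of affine functions, so it is convex, and
$$\ell(y+z)\ge\ell(y)-\langle z,\hat\varepsilon\rangle-\|z\|^2/2.\tag{5}$$
In particular, $\hat\varepsilon=-\nabla\ell$ is unique almost everywhere. The same statements hold for $\bar\ell$ and $\bar\varepsilon$.

Since $Ee^{\|\delta\|^2}=O(1)$, all moments of $R/n$ are bounded. It therefore suffices to prove Theorem 1 in probability. By chi-square tail bounds, the event
$$\mathcal G=\Big\{R\le n^2,\ \max_j\big|\|X_j\|^2/n-1\big|\le t^{-1/4}\Big\}$$
fails with probability smaller than any power of $1/p$.

### B. Proof of Theorem 1

**Step 1: upper bound on the evidence.** For $x>0$, let $\mathcal F(x)=\min_u\{F(u)+(x-1)/u\}$, and let $T=\operatorname{supp}\delta$. The identity $1+\log a=\min_u(\log u+a/u)$ gives
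$$\min_{J\subseteq T}\Big\{1+\log(x+\|\delta_{T\setminus J}\|^2)+\frac{\alpha|J|}t\Big\}=\min_u\Big\{\log u+\frac xu+\sum_j\min\Big(\frac{\delta_j^2}u,\frac\alpha t\Big)\Big\}.\tag{6}$$
This tends to $\mathcal F(x)$ by the law of large numbers, which is uniform for $u$ in compact subsets of $(0,\infty)$.

Take $y=X\delta+\sqrt x\,\varepsilon$, and let $\rho_J$ be the distance from $y$ to the span of $X_J$. Fix $d$ with $\operatorname{supp}d\cap T=J$, and put $u=1+\|d_{T^c}\|^2$. Integration over $X_{T^c}$ gives
$$E\big[e^{-\|y-Xd\|^2/2}\mid\delta,y,X_T\big]=u^{-n/2}e^{-\|y-X_Jd_J\|^2/(2u)}\le(e\rho_J^2/n)^{-n/2}.$$
The conditional mean of $e^{\bar\ell}$ is thus at most $\sum_{J\subseteq T}q^{|J|}(e\rho_J^2/n)^{-n/2}$.

Given $\delta$, the variable $\rho_J^2/(x+\|\delta_{T\setminus J}\|^2)$ is $\chi^2_{n-|J|}$. It equals $n+o_P(n)$ uniformly over the $2^{|T|}=e^{o_P(n)}$ subsets. Markov's inequality and (6) yield
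$$\bar\ell(X\delta+\sqrt x\,\varepsilon)\le-n\mathcal F(x)/2+o_P(n).\tag{7}$$

**Step 2: a matching product law.** Take $x=1$, let $J$ attain (6), and start from the residual $z=y-X_J\delta_J$. We fit $z$ greedily, as in the compression scheme of Venkataramanan, Sarkar and Tatikonda (2014). Split the columns outside $T$ into $n$ groups of size $p^{1-o(1)}$. At step $i$, subtract from the current residual its projection on the most correlated column of group $i$.

Fix $\epsilon\in(0,1)$. A fresh column has squared cosine at least $2(1-\epsilon)\log p/n$ with that residual with probability at least
$$P\{\xi^2\ge(2-\epsilon)\log p\}\,P(\chi^2_{n-1}\le n)=p^{-1+\epsilon/2-o(1)}.$$
With probability tending to one, every step finds such a column. The squared residual then falls below $n$ after
$$m_0\le1+\frac{n\log_+(\|z\|^2/n)}{2(1-\epsilon)\log p}=O_P(t)$$
steps. The fitted coefficients $c_i$ satisfy $\sum_ic_i^2\|X_i\|^2\le\|z\|^2$, so $\sum_ic_i^2=O_P(1)$.

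Give the $|J|+m_0$ chosen coordinates normal laws with variance $1/n$, centered at their coefficients, and set the others to zero. This law has expected squared residual at most $n+o_P(n)$. Its divergence from the prior is at most
$$(|J|+m_0)\{\log p+O(\log(n\tau^2))\}+O_P(t)=(|J|+m_0)\log p+o_P(n).$$
Also $\|z\|^2/n=1+\|\delta_{T\setminus J}\|^2+o_P(1)$. Letting $\epsilon\downarrow0$ gives $\ell\ge-n\mathcal F(1)/2-o_P(n)$. With (7), this proves part 1.

**Step 3: overlap with the noise.** Apply (5) with $z=c\varepsilon$, and use (7) with $x=(1+c)^2$. For small $c$ of either sign,
$$c\langle\varepsilon,\hat\varepsilon\rangle/n\ge\tfrac12\{\mathcal F((1+c)^2)-\mathcal F(1)\}-c^2/2-o_P(1).$$
Uniqueness of $v$ gives $\mathcal F'(1)=1/v$. Letting $c\to0$ from both sides proves part 2 for $\hat\varepsilon$. The proof for $\bar\varepsilon$ is identical.

By (4) and (5), a perturbation of $y$ of norm $o_P(\sqrt n)$ changes $\ell$ by $o_P(n)$. *Part 2 therefore remains true in probability after any such perturbation.*

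**Step 4: norm of the residual.** Since $\bar\varepsilon=E[\varepsilon\mid X,y]$, the claim for $\bar\varepsilon$ follows from part 2.

Let $\Pi$ be the posterior of $\delta$. Call a data-dependent law $Q$ *nearly optimal* if $\mathrm{KL}(Q\|\Pi)=\bar\ell-\mathcal E(Q)=o_P(n)$. For $d\in\mathbb R^p$, form the matrix $Y(d)=[y-Xd,\ X_{\operatorname{supp}d}]$.

Given $\delta$, the matrix $Y(\delta)$ is standard Gaussian. For each $\epsilon>0$, it has more than $\epsilon n$ columns with probability eventually below $e^{-n}$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). By Markov's inequality, the set
$$\mathcal B=\{d:\|Y(d)^\top Y(d)/n-I\|_{\rm op}>\epsilon\}$$
has $\Pi(\mathcal B)\le e^{-c_\epsilon n}$ with probability tending to one. For nearly optimal $Q$, the inequality $Q(\mathcal B)\log\{1/\Pi(\mathcal B)\}\le\mathrm{KL}(Q\|\Pi)+\log2$ gives $Q(\mathcal B)=o_P(1)$. Hence, for $d\sim Q$ and simultaneously for all index sets $J$,
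$$\|X_Jd_J\|^2=(n+o_P(n))\|d_J\|^2,\qquad\|y-X_{J^c}d_{J^c}\|^2=(n+o_P(n))(1+\|d_J\|^2).\tag{8}$$
Taking all indices in $J$ shows that $\|d\|=O_P(1)$.

We will also use the following fact:

($*$) If $f(d)=o_P(a)$ and its total variance under $Q$ is $O_P(a^2)$, then $E_Qf=o_P(a)$.

Indeed, if $Q(\|f\|>\epsilon a)\le\epsilon\le1/2$, Cauchy–Schwarz gives $\|E_Qf\|\le\epsilon a+2(\epsilon\operatorname{Var}_Qf)^{1/2}$.

Now let $Q$ be a product maximizer, which is nearly optimal by part 1. Put $\epsilon_0=\{\log(n/t)\}^{-1/2}$ and $J=\{j:\gamma_j\le1-\epsilon_0\}$. Equations (4) and (8) give $\|m\|=O_P(1)$ and $\|X_Jm_J\|=O_P(\sqrt n)$. Define
$$\Gamma(d)=\sum_{i,j\in J,\ i\ne j}\langle X_i,X_j\rangle d_id_j.$$
By (8), $\Gamma(d)=o_P(n)$. Independence of the coordinates and (4) give $E_Q\Gamma=\Gamma(m)$ and
$$\operatorname{Var}_Q\Gamma\le4R\max_{i\in J}\|X_Jm_J-X_im_i\|^2+2R^2=O_P(n^2).$$
Thus $\Gamma(m)=o_P(n)$ by ($*$).

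Let $Q'$ be obtained from $Q$ by setting the coordinates in $J$ to zero. By (3) and (4),
$$\mathcal E(Q)-\mathcal E(Q')=-\sum_{j\in J}\log(1-\gamma_j)+\tfrac12\Gamma(m)\le\epsilon_0^{-1}\sum_j\gamma_j+o_P(n)=o_P(n).$$
So $Q'$ is also nearly optimal. Applying (8) to $Q'$ with the empty set gives $\|y-X_{J^c}d_{J^c}\|^2=n+o_P(n)$. Comparison with (8) for $Q$ forces $\|d_J\|=o_P(1)$. Hence $X_Jd_J=o_P(\sqrt n)$, and ($*$) gives $X_Jm_J=o_P(\sqrt n)$.

Finally,
$$\sum_{j\notin J}\|X_j\|^2\operatorname{Var}_Q(d_j)\le\sum_j\gamma_j+\frac{\epsilon_0}{1-\epsilon_0}\sum_j\|X_j\|^2m_j^2=o_P(n).$$
Therefore $\hat\varepsilon=y-X_{J^c}d_{J^c}+o_P(\sqrt n)$, which proves part 3. ∎

### C. The Population Criterion

Let $M(h)=E\,\ell(X,X(\delta+h)+\varepsilon)$. Let $\ell_j^-$ and $\ell_j^+$ be the maxima of $\mathcal E$ over product laws with $\gamma_j=0$ and $\gamma_j=1$, respectively. As a function of $\gamma_j$, $\mathcal E$ is affine plus $\mathrm{ent}(\gamma_j)$. So every product law satisfies
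$$\mathcal E(Q)\le(1-\gamma_j)\ell_j^-+\gamma_j\ell_j^++\log2.\tag{9}$$

**Lemma 1.**

1. *Uniformly in $h\in\mathbb R^p$, $M(h)-M(0)\le o(n)\|h\|^2$.*
2. *Uniformly for $\|h\|\le n^{-2}$, $M(h)-M(0)=-(1+o(1))n\|h\|^2/(2v)$.*
3. *At $h=0$, $\Delta_j:=\ell-\ell_j^+\to\infty$ in probability.*

*Parts 1 and 2 also hold with $\bar\ell$ in place of $\ell$.*

*Proof.* A signed permutation of the columns and of $\delta$ preserves their joint law and leaves $y$ and $\hat\varepsilon$ unchanged. Hence $EX^\top\hat\varepsilon=0$, and the two matrices below are multiples of $I$. Take traces, and use Theorem 1 and $E\|XX^\top/p-I\|_{\rm op}^2\to0$. This gives
$$E[X^\top\hat\varepsilon\,\varepsilon^\top X]=(1+o(1))(n/v)I,\qquad E[X^\top\hat\varepsilon\,\hat\varepsilon^\top X]=(1+o(1))nI.\tag{10}$$
With $\bar\varepsilon$ in place of $\hat\varepsilon$, both matrices are $(1+o(1))(n/v)I$.

By Gaussian integration by parts, $\nabla M(0)=0$ and $-\nabla^2M(0)$ is the first matrix in (10). Differentiating the Gaussian density three times bounds the third directional derivatives by $Cn^{5/2}$ on the unit ball. This proves part 2.

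Gibbs' inequality shows that $E\bar\ell(X(\delta+h)+\varepsilon)$ is largest at $h=0$, which is part 1 for $\bar\ell$. With Theorem 1, it also gives $M(h)\le M(0)+o(n)$ for all $h$. It remains to treat $\|h\|\le\epsilon_p$ for some $\epsilon_p\to0$. By changing one coordinate at a time, it suffices to prove
$$M(h+a\mathbf e_j)-M(h)\le o(na^2)\quad\text{uniformly for }h_j=0\text{ and }\|h\|,|a|\le\epsilon_p.$$

Put $y_a=X_{-j}(\delta+h)_{-j}+aX_j+\varepsilon$ and $f(a)=E\ell(y_a)$. Then
$$M(h+a\mathbf e_j)=(1-q)f(a)+qEf(a+\tau\xi).$$
The function $f$ is even and $|f(a)|\le Cn(1+a^2)$. So the last term is even, with second derivative $O(qn/\tau^2)=o(n)$ for $|a|\le1$. We only need to bound $f(a)-f(0)$. Let $\lambda=\sqrt{t\log p}$, so that $t\ll\lambda\ll\log p$. We use three estimates.

*Coordinate $j$ excluded.* The function $\ell_j^-$ does not involve $X_j$. Given $z=\varepsilon+uX_j$, the column $X_j$ is normal with mean $uz/(1+u^2)$ and covariance $I/(1+u^2)$. Let $\hat\varepsilon^-$ be the residual of $\ell_j^-$ at $y_u$. Then
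$$\frac{\mathrm d}{\mathrm du}\ell_j^-(y_u)=-\frac u{1+u^2}\langle z,\hat\varepsilon^-\rangle+Z_u,\qquad EZ_u=0,\quad EZ_u^2\le Cn.$$
Apply the perturbed form of Theorem 1(2), with $p-1$ columns, and integrate in $u$. Uniformly,
$$\ell_j^-(y_a)-\ell_j^-(y_0)=-\frac{na^2}{2v}+Y_1+Y_2,\tag{11}$$
where $E|Y_1|=o(na^2)$, $EY_2=0$ and $E|Y_2|\le C|a|\sqrt n$.

*Coordinate $j$ included.* Shifting the slab mean $\mu_j$ by $a$ absorbs the change from $y_0$ to $y_a$ and alters only the term $\mu_j^2/(2\tau^2)$. Comparison with $Q_j=N(0,\tau^2)$, all other coordinates being zero, shows that an optimal mean has $E\mu_j^2\le Cn\tau^2$ at both endpoints. Hence
$$E|\ell_j^+(y_a)-\ell_j^+(y_0)|\le C(|a|\sqrt{nt}+a^2t).\tag{12}$$

*Influence of coordinate $j$.* Put $\zeta_i=\ell-\ell_i^-\in[0,R/2]$. Equation (3) gives $1-e^{-\zeta_i}\le\gamma_i$. By Pinsker's inequality, interchanging $h_i$ and $h_j=0$ changes the law of the data by at most $\sqrt n|h_i|$ in total variation. Averaging over $i$ and using (4), under the shift $h$ we get
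$$E(1-e^{-\zeta_j})\le Cn/p+\sqrt n\|h\|_1/p\le p^{-1/2+o(1)}.$$
Conditioning on $\delta_j=0$ costs at most a factor of two. Splitting at $\zeta_j=1$ and using Cauchy–Schwarz gives $E\zeta_j(y_0)^2\le p^{-1/5}$.

Let $L_a=\exp(aX_j^\top\varepsilon-a^2\|X_j\|^2/2)$. By symmetry, $E\zeta_j(y_a)=E[\zeta_j(y_0)(L_a+L_{-a})/2]$. Moreover,
$$E\{(L_a+L_{-a})/2-1\}^2=E\cosh(a^2\chi_n^2)-1\le Cn^2a^4e^{2na^2}.$$
Therefore, when $na^2\le\lambda$,
$$|E\zeta_j(y_a)-E\zeta_j(y_0)|\le Cp^{-1/10}e^\lambda na^2=o(na^2).\tag{13}$$

If $na^2\le\lambda$, equations (11) and (13) give $f(a)-f(0)\le o(na^2)$. If $na^2>\lambda$, equations (9), (11) and (12) give
$$f(a)-f(0)\le\log2+E|Y_1|+E|Y_2|+C(|a|\sqrt{nt}+a^2t)=o(na^2).$$
This proves part 1.

For part 3, take $h=0$ and $na^2=\lambda$. Using (12), (13) and (11) in turn,
$$\ell_j^+(y_0)\le\ell(y_a)+o_P(\lambda)=\ell_j^-(y_a)+o_P(\lambda)\le\ell(y_0)-\lambda/(2v)+o_P(\lambda).$$
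Since $y=y_0$ with probability $1-q$, the claim follows. ∎

### D. A Uniform Expansion

Write $y_k=y^{(k)}-X^{(k)}\beta^*$, with mean-field residual $\hat\varepsilon_k$. Define
$$\Psi(h)=-\tfrac12\|\varepsilon^{(0)}+X^{(0)}h\|^2+w\sum_k\ell(X^{(k)},y_k+X^{(k)}h),$$
$$U=X^{(0)\top}\varepsilon^{(0)}+w\sum_kX^{(k)\top}\hat\varepsilon_k.$$
The next two lemmas also hold, with the same proofs, for $\bar\ell$ and $\bar\varepsilon$, on taking $w=1$ and $B=W=\bar B$. The event $\mathcal G$ holds for all sources with probability tending to one.

**Lemma 2.** *We have $W^{-1/2}U_S\Rightarrow N(0,I)$. Each of the $L$ largest values of $U_j^2$, $j\notin S$, is $(2+o_P(1))W\log p$. For fixed $\omega>0$,*
$$\sum_j\exp\{\omega U_j^2/(2W)\}\le p^{\max(1,\omega)+o_P(1)}.\tag{14}$$

*Proof.* Multiply each source term by the indicator of its event $\mathcal G$. This preserves the symmetry used in (10) and bounds its coordinates by $2n^{3/2}$. Distribute the target rows evenly among the $K$ terms. The terms are independent and centered, and their sum has covariance $(1+o(1))WI$.

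We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns $K$ independent centered vectors in $\mathbb R^p$. Suppose that in each coordinate the average variance is bounded below, the average absolute moment of order $2+i$ is at most $D^i$ for $i=1,2$, and every entry $Z$ has $Ee^{|Z|/D}\le2$. Then the sum and its Gaussian counterpart give every rectangle the same probability up to $O\{(D^2\log^7(pK)/K)^{1/6}\}$.

After division by $\sqrt n$ we may take $D=O(n)$, so this error vanishes. This proves the first claim. Applying it to the maxima over $L$ nearly equal parts of $S^c$ proves the second.

Bernstein's inequality gives $P(|U_j|>z\sqrt W)\le2e^{-(1-o(1))z^2/2}$ for the truncated sum when $z^2\le3\log p$. Integrating this bound and applying Markov's inequality proves (14) for $\omega\le1$. For $\omega>1$, factor out $\exp\{(\omega-1)\max_jU_j^2/(2W)\}$. ∎

**Lemma 3.** *Uniformly for $\|h\|_1\le n$,*
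$$\Psi(h)-\Psi(0)\le-h^\top U-\tfrac12n_0\|h\|^2+o_P(1+N\|h\|_1^2).\tag{15}$$
*Uniformly for $\|h\|_1\le n^{-3}$,*
$$\Psi(h)-\Psi(0)\le-h^\top U-\tfrac12B\|h\|^2+o_P(1+N\|h\|_1^2),\tag{16}$$
*and (16) is an equality when $h$ has at most $2L$ nonzero entries.*

*Proof.* Put
$$D_k(h)=\ell(y_k+X^{(k)}h)-\ell(y_k)+\langle X^{(k)}h,\hat\varepsilon_k\rangle+\tfrac12\|X^{(k)}h\|^2,\qquad D=\sum_kD_k.$$
Entrywise concentration of the Gram matrices gives, uniformly in $h$,
$$\Psi(h)-\Psi(0)=-h^\top U-\tfrac12A\|h\|^2+wD(h)+O_P(\sqrt{N\log p})\|h\|_1^2.$$
Each $D_k$ is convex and nonnegative. By Lemma 1, $ED(h)\le\frac12(1+o(1))Kn\|h\|^2$ for all $h$. For $\|h\|\le n^{-2}$, it equals $\frac12(1-1/v+o(1))Kn\|h\|^2$.

Applying (5) at $y_k+X^{(k)}h$ and using (4) gives
$$D_k(h)\le2\|X^{(k)}h\|\big(\sqrt{R_k}+\|X^{(k)}h\|\big),\qquad R_k=\|y_k\|^2+4t.$$
On $\mathcal G$, this is at most $8n^2(\rho+\rho^2)$ when $\|h\|_1\le\rho$. The complements of these events contribute $o(1+\rho^2)$ to $ED(h)$.

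For dyadic $\rho\in[2^{-n},2n]$, let $\mathcal N_\rho$ be the set of averages of $n$ vectors from $\{0,\pm\rho\mathbf e_1,\dots,\pm\rho\mathbf e_p\}$. It has at most $(2p+1)^n\le e^{n^2}$ elements. Apply Bernstein's inequality with failure probability $2e^{-n^3}$ at each point, bounding variances by range times mean. Since $n^5(\rho+\rho^2)=o(1+N\rho^2)$, we obtain $|D-ED|=o_P(1+N\rho^2)$ uniformly on all these nets.

We extend the upper bound by Maurey's sampling argument. Given $h$, take the smallest listed $\rho\ge\|h\|_1$. There is a random $\tilde h\in\mathcal N_\rho$, an average of independent vectors, with mean $h$ and $E\|\tilde h\|^2\le\|h\|^2+\rho^2/n$. Convexity gives $D(h)\le E_{\tilde h}D(\tilde h)$, which proves (15) and (16).

If $h$ has at most $2L$ nonzero entries, round them toward zero to get $\tilde h\in\mathcal N_\rho$ with $\|\tilde h-h\|_1\le\epsilon\rho$, where $\epsilon=2L/n$. Then $\tilde h=(1-\epsilon)h+\epsilon h'$ with $\|h'\|_1\le2\rho$. Thus $D(h)\ge D(\tilde h)-\epsilon D(h')$. The upper bound gives $D(h')=O_P(1+N\rho^2)$, so the matching lower bound follows. ∎

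### E. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The log likelihood at $\beta^*-h$ is the $\bar\ell$ version of $\Psi(h)$, up to a constant. Under the prior, $h$ has at most $2L$ nonzero entries.

If $n^{-3}<\|h\|_1\le n$, then (15) bounds the log likelihood ratio by $-cNn^{-6}$. If $\|h\|_1>n$, the same bound follows from the target term, because $\bar\ell\le0$ and $\Psi(0)=O_P(N)$. The equality in (16) shows that the integrated likelihood ratio is at least $p^{-C}$ with probability tending to one. Since $Nn^{-6}\gg\log p$, these regions are negligible. They include every model that omits an element of $S$.

On the model $S$, integration of (16) gives the stated normal law with $\tilde\beta_S=\beta^*_S+U_S/\bar B$. The posterior odds of all strict supersets against $S$ are at most
$$O_P(1)\Big[\prod_{j\notin S}\big\{1+Cp^{-1-r}e^{(1+o_P(1))U_j^2/(2\bar B)}\big\}-1\Big].$$
This tends to zero by (14). Lemma 2 gives the law of $\tilde\beta_S$. ∎

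**Proof of Theorem 3.** Put $h=\beta^*-b$, $V=\sum_jV_j$ and $\varrho^2=\|h\|^2+V$. The size constraint and Cauchy–Schwarz give
$$\|h\|_1\le E_{Q_0}\|\beta^{(0)}-\beta^*\|_1\le\sqrt{2L}\,\varrho.$$

*Step 1: localization.* Since $a_j^{(k)}\le(1+o_P(1))n$, optimizing the source factors for any $Q_0$ gives
$$\mathcal L\ge\Psi(h)-\tfrac12(1+o_P(1))AV-\mathrm{KL}(Q_0\|\pi_0^{\otimes p}).\tag{17}$$
Taking $N(\beta_j^*,1/N)$ on $S$ and zero elsewhere shows that $\mathcal L(Q^*)\ge\Psi(0)-O_P(\log p)$.

The source terms in (1) are nonpositive, so the target term forces $\varrho=O_P(1)$ at $Q^*$. Also $\mathcal L\le\Psi(h)-\frac12(1-o_P(1))n_0V$. Now (15) and $\|U\|_\infty=O_P(\sqrt{N\log p})$ give $\varrho^2=O_P(\log p/N)$.

*Step 2: the variance term.* Suppose $w>0$. Each $Q_k$ maximizes its own term in (1). By Step 1, $nV=o_P(1)$ and $\max_k\|X^{(k)}h\|=o_P(1/n)$. On the events $\mathcal G$, the residuals involved have norm $O(n)$. Hence, uniformly in $k$,
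$$\mathcal E(Q_k;X^{(k)},y_k)\ge\ell(X^{(k)},y_k)-o_P(1).$$
By (9), $\gamma_j^{(k)}\le\min(1,1/\Delta_j^{(k)})$ for all $j,k$ with probability tending to one. These bounds are independent across $k$, and their means vanish by Lemma 1(3). Hoeffding's inequality gives $\max_jK^{-1}\sum_k\gamma_j^{(k)}=o_P(1)$. So $\sum_ka_j^{(k)}=(1+o_P(1))Kn$ uniformly in $j$.

We now use (16) and absorb its remainder by subtracting a common $o_P(N)$ term from $A$ and $B$. Call the results $A'\ge B'$. For every $w$, including $w=0$,
$$\mathcal L(Q^*)-\Psi(0)\le-h^\top U-\tfrac12B'\|h\|^2-\tfrac12A'V-\mathrm{KL}(Q_0\|\pi_0^{\otimes p})+o_P(1).\tag{18}$$

*Step 3: separation of coordinates.* Drop the superscript $(0)$ and put $x_j=\mu_j-\beta_j^*$. Since $A'\ge B'$,
$$B'h_j^2+A'V_j\ge\gamma_j(B'x_j^2+A'\sigma_j^2)+(1-\gamma_j)B'\beta_j^{*2}.$$
The divergence between the two slabs is at least $\log(\eta/\sigma_j)-1/2$. Define
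$$g_j^1=\log q_0+\frac{U_j^2}{2B'}-\frac12\log(A'\eta^2),\qquad g_j^0=\log(1-q_0)-\beta_j^*U_j-\frac12B'\beta_j^{*2},$$
$$\Lambda_j=B'(x_j-U_j/B')^2+A'\sigma_j^2-1-\log(A'\sigma_j^2)\ge0.$$
Completing the square shows that coordinate $j$ contributes at most
$$\gamma_jg_j^1+(1-\gamma_j)g_j^0+\mathrm{ent}(\gamma_j)-\gamma_j\Lambda_j/2$$
to (18). For $j\in S$, $g_j^1-g_j^0\ge cN$ with probability tending to one. By (14),
$$H:=\sum_{j\notin S}e^{g_j^1-g_j^0}\le p^{\max(1,\Omega)-1-r+o_P(1)}.$$

Put $\phi=\sum_{j\notin S}\gamma_j\le L$ and $\mathcal L_0=\Psi(0)+\sum_{j\in S}g_j^1+\sum_{j\notin S}g_j^0$. The bound $\mathrm{ent}(\gamma)\le\gamma\log(e/\gamma)$ and the log-sum inequality give
$$\mathcal L(Q^*)-\mathcal L_0\le\phi\log H+\phi\log\frac e\phi+\sum_{j\in S}\{\mathrm{ent}(\gamma_j)-cN(1-\gamma_j)\}-\frac12\sum_j\gamma_j\Lambda_j+o_P(1).\tag{19}$$

For a lower bound, take $S'\supseteq S$ with $|S'|\le L$. Use $N(\beta_j^*+U_j/B,1/A)$ on $S'$ and zero elsewhere. Equation (17), the equality in (16), and $\eta\to\infty$ give
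$$\mathcal L(Q^*)-\mathcal L_0\ge\sum_{j\in S'\setminus S}(g_j^1-g_j^0)-o_P(1+\|U_{S'}\|^2/N).\tag{20}$$

*Step 4: the case $\Omega<1+r$.* Here $\log H\le-c\log p$ with probability tending to one. With $S'=S$, the right side of (20) is $-o_P(1)$. The entropy terms in (19) are bounded above, so $\phi\to0$ and $\gamma_j\to1$ on $S$. This proves selection consistency.

The entropy terms then vanish. Hence $\phi\log p$, $N(1-\gamma_j)$ for $j\in S$, and $\sum_j\gamma_j\Lambda_j$ all tend to zero. For $j\in S$, it follows that
$$b_j=\beta_j^*+U_j/B+o_P(N^{-1/2}),\qquad AV_j\to1.$$
For the remaining coordinates,
$$N\|b_{S^c}\|^2\le C\sum_j\gamma_j\Lambda_j+C\phi\|U\|_\infty^2/N=o_P(1).$$
Lemma 2 completes part 1.

*Step 5: the case $\Omega>1+r$.* Add to $S$ the $L-s^*$ null coordinates with largest $|U_j|$. By Lemma 2, the right side of (20) is
$$(L-s^*)(\Omega-1-r-o_P(1))\log p.$$
Comparison with (19) gives $\phi\ge L-s^*-o_P(1)$ and $\gamma_j\to1$ on $S$. The size constraint then gives $\phi\to L-s^*$.

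Finally, replace $B'$ by $A'$ for the null coordinates in (18), at a cost of at most $A\|b_{S^c}\|^2/2$, and repeat Step 3. Since $W\le A$, equation (14) now gives $H\le p^{-r+o_P(1)}$. Therefore
$$\mathcal L(Q^*)-\mathcal L_0\le A\|b_{S^c}\|^2/2+O_P(1).$$
The left side is at least $c\log p$ with probability tending to one, which proves part 2. ∎

### F. Proofs of the Corollaries

We have $u^2F'(u)=u-1-\theta G(\alpha u/\theta)$, which gives (2). For fixed $\alpha$, $\min F$ is concave in $\theta$, so it is differentiable outside a countable set. At a point of differentiability, each minimizer $v$ gives the derivative $G(\alpha v/\theta)/v=(v-1)/(\theta v)$. This determines $v$ and proves the uniqueness claim after Assumption 1.

**Corollary 1.** By Theorem 3, the variance ratio is $(1+\kappa)/(1+\kappa/v)^2$. Part 1 follows by algebra.

With $z=\alpha v/\theta$, equation (2) reads
$$1/v=1-\alpha G(z)/z\ge1-\alpha c_*/4.$$
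If $2/\alpha\ge c_*$, then $v\le2$. Hence $\Omega<v\le1+r$ and the variance ratio is below one. This proves part 2.

If $2/\alpha<c_*$, put $\alpha_0=\min(\alpha,4)$, which exceeds $2/c_*$. Choose $z$ with $\alpha_0G(z)/z>1/2$. Since $\sup G'=(2\pi e)^{-1/2}<1/4$, the number $v_0=\{1-\alpha_0G(z)/z\}^{-1}$ is finite and exceeds 2. Set $\theta=\alpha_0v_0/z$.

The function $u-1-\theta G(\alpha_0u/\theta)$ is strictly increasing and vanishes at $v_0$. So $F'<0$ on $(0,2]$ at $(\alpha_0,\theta)$. This persists for nearby $\theta$ and when $\alpha_0$ is increased to $\alpha$. We can therefore choose $\theta$ with a unique minimizer $v>2$. For small $\kappa$, both $\Omega<1+r$ and $\kappa<v(v-2)$ hold. This proves part 3. ∎

**Corollary 2.** Cauchy–Schwarz gives $B^2\le W(n_0+Kn/v^2)$, with equality at $w=1/v$. At that weight $\Omega=1$, so Theorem 3(1) applies. ∎
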